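\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\EE}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title[Exactly Tight Fusion Frames with the RIP]{Exactly Tight Fusion Frames with the Restricted Isometry Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that a redundant tight frame with small restricted isometry constant $\epsilon$ gives rise to exactly tight fusion frames which are $(1+o(1))\epsilon$-nearly orthogonal and whose local orthonormal bases, taken together, have restricted isometry constant $O(\epsilon)$. The number of subspaces is unrestricted. The subspaces move by $O(\sqrt\epsilon)$ in this process, and that order is optimal.
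\end{abstract}

\maketitle

\section{Introduction}

A fusion frame records a signal through its projections onto a family of subspaces. The notion is due to Casazza and Kutyniok \cite{CK} and serves as a model for distributed processing \cite{CKL}. Tight fusion frames are especially useful, since the signal is then a weighted sum of its projections and no operator has to be inverted. Constructions can be found in \cite{CFMWZ}. One also wants the subspaces to be far apart, and \cite{CTX} studies how far apart they can be.

The restricted isometry property (RIP) of compressed sensing \cite{FR} provides such subspaces. Take a unit norm tight frame with RIP constant $\epsilon$ for sets of size $s$, and cut it into blocks of size at most $s$. Bodmann, Cahill and Casazza proved that the spans of the blocks form an $\epsilon$-nearly tight fusion frame, which is $2\epsilon(1+\epsilon)^2$-nearly orthogonal when the blocks have size at most $s/2$ \cite[Theorems 4.2 and 5.5]{BCC}. According to \cite[Theorem 6.3]{BCC}, on the order of $\epsilon^{-2}$ blocks may be orthonormalized without losing the RIP. Bodmann later obtained near tightness and near equiangularity for independent random subspaces \cite{B}.

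In this paper we will replace near tightness by exact tightness, for small $\epsilon$. We make \emph{all} the blocks orthonormal while the frame stays tight and its RIP constant stays $O(\epsilon)$. Next, we will see that the resulting tight fusion frame is $(1+o(1))\epsilon$-nearly orthogonal, with optimal leading constant. The subspaces move by $O(\sqrt\epsilon)$, and we show that this cannot be avoided. Finally, we will treat families which are not tight, and show that the orthonormalization used in \cite{BCC} works for on the order of $\epsilon^{-3}$ blocks and can fail beyond that.

Passing from approximate to exact frame identities is the subject of the Paulsen problem \cite{KLLR,HM}, for which Mixon, Needham and Shonkwiler recently found the optimal order over the complex field \cite{MNS}. These results bound the distance to an exact frame. A distance bound cannot give our theorem: the distance may have to be of order $\sqrt\epsilon$, while we must keep every $s\times s$ principal submatrix of the Gram matrix within $O(\epsilon)$ of the identity.

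We do borrow several ideas from that subject. The use of projections and their complements comes from \cite{CC}, a random perturbation followed by a flow from \cite{KLLR}, and the role of a spectral gap from \cite{KLR}. In place of the scaling flow of those last two papers we use a diffusion whose noise is confined to a subspace, as in the walk of Lovett and Meka \cite{LM}. The noise has no first order effect on the blocks, and its second order effect corrects them. This principle goes back to Nash \cite{N} and is applied to the norms of frame vectors in \cite{MNS}.

\section{Frames, Fusion Frames and Projections}

Throughout, $\cH_N$ is a real or complex Hilbert space of dimension $N$. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm and $Q^\perp=I-Q$ for an orthogonal projection $Q$. The letters $c,C$ denote positive absolute constants which may change from line to line.

We identify a family $\{\varphi_i\}_{i=1}^M$ in $\cH_N$ with its \emph{synthesis operator} $\Phi:\ell_2(M)\to\cH_N$, $\Phi x=\sum_i x_i\varphi_i$. Its \emph{Gram matrix} is $G=\Phi^*\Phi$. The family is an \emph{$A$-tight frame} if $\Phi\Phi^*=AI$. For a unit norm tight frame, $A=M/N$.

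\begin{definition}
Subspaces $W_j$ with orthogonal projections $P_{W_j}$ and weights $v_j>0$ form a fusion frame $\{W_j,v_j\}_{j=1}^K$ if $\sum_jv_j^2P_{W_j}$ is invertible. It is tight with bound $A$ if this operator equals $AI$, and $\epsilon$-nearly tight if its spectrum lies in $[A/(1+\epsilon),(1+\epsilon)A]$ for some $A$.
\end{definition}

\begin{notation}
Fix a partition $\{I_j\}_{j=1}^K$ of $\{1,\ldots,M\}$ into blocks. We write $\Phi_j$ for the synthesis operator of $\{\varphi_i\}_{i\in I_j}$ and $W_j$ for its range. The block diagonal part of a matrix $H$ is $\cD(H)$. The real vector space of self-adjoint block diagonal matrices is $\cB$, and $\cB_0$ consists of those with trace zero.
\end{notation}

Put $p=N/M$. If $\Phi$ is $M/N$-tight, then $P=pG$ is an orthogonal projection of rank $N$. The blocks are orthonormal exactly when $\cD(P)=pI$, and in that case $\sum_jP_{W_j}=\Phi\Phi^*=p^{-1}I$. So our task is to correct the block diagonal of a projection.

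We will use concentration of measure in the following form. Let $F$ be a uniformly distributed projection of fixed rank on an $n$-dimensional space, and let $f\ge0$ be $1$-Lipschitz for $\|\cdot\|_2$. Then
\begin{equation}\label{conc}
\mathbb P\Bigl(\bigl|f(F)-(\EE f(F)^2)^{1/2}\bigr|>C\sqrt{v/n}\Bigr)\le e^{-v}\qquad(v\ge1).
\end{equation}
This follows from concentration on $SO(n)$ and $U(n)$ \cite[Chapter 5]{M}, which also shows that $\EE f$ and $(\EE f^2)^{1/2}$ differ by at most $C/\sqrt n$.

\section{Estimates on Sparse Vectors}

We need to know what the restricted isometry property says about the sizes of $s$, $M$ and $N$. A vector is \emph{$s$-sparse} if it has at most $s$ nonzero entries.

\begin{definition}
The family $\Phi$ has the RIP with constant $0<\epsilon<1$ for sets of size $s\le N$ if $(1+\epsilon)^{-1}\le\|\Phi x\|^2\le1+\epsilon$ for every $s$-sparse unit vector $x$.
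\end{definition}

For self-adjoint $H$, let $\|H\|_{(s)}$ be the maximum of $|\ip{Hx}{x}|$ over $s$-sparse unit vectors. The RIP implies $\|G-I\|_{(s)}\le\epsilon$, and it follows from $\|G-I\|_{(s)}\le\epsilon/2$.

\begin{lemma}\label{growth}
If $H$ is self-adjoint and $2\le s\le t$, then $\|H\|_{(t)}\le(5t/s)\|H\|_{(s)}$. Hence, if $z=\sum_lz_l$ with each $z_l$ being $s$-sparse, then
\[
|\ip{Hz}{z}|\le10\|H\|_{(s)}\Bigl(\sum_l\|z_l\|\Bigr)^2.
\]
\end{lemma}

\begin{proof}
We may assume $t\le M$. Put $h=\|H\|_{(s)}$. The diagonal of $H$ has norm at most $h$, so the off-diagonal part $H'$ has $\|H'\|_{(s)}\le2h$. Let $x$ be a unit vector supported in a set of size $t$, and let $x'$ be its restriction to a random subset of size $s$. Then
\[
\frac{s(s-1)}{t(t-1)}|\ip{H'x}{x}|=|\EE\ip{H'x'}{x'}|\le2h\frac st,
\]
so $|\ip{H'x}{x}|\le4ht/s$. For the second claim, apply the first with $t=2s$ to each term $\ip{Hz_l}{z_{l'}}$.
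\end{proof}

The next lemma collects versions of known bounds. The three arguments are those of Welch \cite{W}, Alon \cite{A} and \cite[Chapter 10]{FR}.

\begin{lemma}\label{size}
Let $G$ be the Gram matrix of $M\ge2N$ vectors in $\cH_N$. If $\|G-I\|_{(s)}\le\epsilon$, where $2\le s\le M$ and $\epsilon$ is sufficiently small, then
\[
s\le C\epsilon^2N,\qquad \log M\le C\epsilon^2N\log(1/\epsilon),\qquad s\log(eM/s)\le C\epsilon N.
\]
The last inequality also holds if $M\ge2N$ is replaced by $M\ge s/\epsilon^2$.
\end{lemma}

\begin{proof}
After replacing $\epsilon$ by $3\epsilon$ we may assume that the vectors have norm one. Since $\tr G^2\ge M^2/N$, the squared moduli of the off-diagonal entries in some row add up to at least $M/N-1\ge M/(2N)$. The largest $s-1$ of them add up to at least $(s-1)/(2N)$ and at most $\epsilon^2$. Thus $s\le4\epsilon^2N$.

Let $k=\lceil20\epsilon^2N\rceil\le22\epsilon^2N$. The entrywise $k$-th power of $G$ is positive semidefinite, and its rank is at most
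\[
d=\binom{N+k-1}{k}\le(2eN/k)^k\le\tfrac12\epsilon^{-2k}.
\]
Comparing its trace and Hilbert--Schmidt norm gives $M^2\le d(M+M^2\epsilon^{2k})$. So $M\le2d\le\epsilon^{-2k}$, which is the second inequality.

Under either hypothesis we now have $M/s\ge1/(2\epsilon^2)$. Let $r=\lfloor s/(20\epsilon)\rfloor$, so that $\|G-I\|_{(2r)}\le1/2$ by Lemma \ref{growth}. There are at least $(M/4r)^{r/2}$ subsets of $\{1,\ldots,M\}$ of size $r$ whose pairwise intersections have size less than $r/2$ \cite[Lemma 10.12]{FR}. The images under $\Phi$ of their normalized indicators have norm at most $\sqrt{3/2}$ and are $1/\sqrt2$-separated. By comparison of volumes there are at most $5^{2N}$ of them. Since $M/4r\ge5\epsilon M/s\ge\sqrt{M/s}$, we get $r\log(M/s)\le CN$, as required.
\end{proof}

\section{Tight Fusion Frames and the Restricted Isometry Property}

In this section we prove the main result. It applies in particular to unit norm tight frames. Note that $\epsilon_*=\epsilon$ below whenever $M\ge2N$.

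\begin{theorem}\label{main}
There are absolute constants $C,\epsilon_0>0$ with the following property. Let $\{\varphi_i\}_{i=1}^M$, $M>N$, be an $M/N$-tight frame for $\cH_N$ having the RIP with constant $\epsilon$ for sets of size $s\ge2$, and suppose that
\[
\epsilon_*:=\epsilon\max\Bigl\{1,\frac N{M-N}\Bigr\}\le\epsilon_0.
\]
For every partition $\{I_j\}_{j=1}^K$ with $|I_j|\le s$ there is a unit norm tight frame $\{\psi_i\}_{i=1}^M$ for $\cH_N$ such that:
\begin{enumerate}
\item Every block $\{\psi_i\}_{i\in I_j}$ is orthonormal. If $V_j$ is its span, then $\{V_j,1\}_{j=1}^K$ is a tight fusion frame with bound $M/N$.
\item $\{\psi_i\}_{i=1}^M$ has the RIP with constant $C\epsilon$ for sets of size $s$.
\item $\|\Psi_j^*\Psi_k-\Phi_j^*\Phi_k\|\le C\epsilon\sqrt{\epsilon_*\log(1/\epsilon_*)}$ for all $j\ne k$.
\item $\|(\Psi-\Phi)x\|\le C\sqrt\epsilon\,\|x\|$ for every $s$-sparse $x$.
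\end{enumerate}
\end{theorem}

The proof takes three lemmas. In all of them $P$ is an orthogonal projection of rank $N$ on $\ell_2(M)$, $\epsilon$ is sufficiently small, and
\begin{equation}\label{standing}
p=N/M\le\tfrac12,\qquad\|P-pI\|_{(s)}\le p\epsilon,\qquad2\le s\le M.
\end{equation}
Thus Lemma \ref{size} applies to $P/p$. We put $\rho=\epsilon^{3/2}\sqrt{\log(1/\epsilon)}$.

Let $\Sigma$ be the set of $2s$-sparse unit vectors, and let $\Sigma'\subset\Sigma$ consist of the unit vectors supported in a union of two blocks. Write $\|H\|_\Sigma$ and $\|H\|_{\Sigma'}$ for the maxima of $|\ip{Hx}{x}|$ over these sets. For self-adjoint $H$, every block of $H$, diagonal or not, has norm at most $\|H\|_{\Sigma'}$. Lemma \ref{growth} gives $\|P-pI\|_\Sigma\le10p\epsilon$.

By Lemma \ref{size} we can fix an absolute constant $C_0$ such that
\[
u=C_0\epsilon N\quad\text{and}\quad u'=C_0\epsilon^2N\log(1/\epsilon)
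\]
satisfy
\begin{equation}\label{entropy}
\binom M{2s}9^{4s}\le\frac{e^u}{100},\qquad K^2(3/\epsilon)^{4s}\le\frac{e^{u'}}{100}.
\end{equation}
Taking a $1/4$-net of each coordinate sphere, we obtain \emph{test sets} in $\Sigma$ and $\Sigma'$ with at most $e^u/100$ and $e^{u'}/100$ elements. The maximum of $|\ip{Hx}{x}|$ over a test set is at least half of the corresponding norm of $H$.

The first lemma moves $P$ away from the projections which commute with a nonscalar element of $\cB$.

\begin{lemma}\label{smooth}
Let $L\ge1$ and let $\epsilon$ be sufficiently small in terms of $L$. There is a unitary $\Theta$ such that $P_0=\Theta P\Theta^*$ satisfies
\begin{gather}
\|P_0-P\|_\Sigma\le C_Lp\epsilon,\qquad\|P_0-P\|_{\Sigma'}\le C_Lp\rho,\label{s1}\\
\|(\Theta-I)x\|^2\le C_Lp\epsilon\qquad(x\in\Sigma),\label{s2}\\
\|[X,P_0]\|_2^2\ge c_0Lp\epsilon\|X\|_2^2\qquad(X\in\cB_0).\label{gap}
\end{gather}
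Here $C_L$ depends only on $L$, and $c_0>0$ is absolute.
\end{lemma}

\begin{proof}
Let $R=P^\perp$, $n=M-N$ and $m=\lceil L\epsilon N\rceil\le2L\epsilon N\le N/2$. Choose independent, uniformly distributed projections $E\le P$ and $F\le R$ of rank $m$, and set
\[
P_0=P-E+F.
\]
Let $\Theta$ be a unitary which exchanges the ranges of $E$ and $F$ and fixes every vector orthogonal to both. Then $P_0=\Theta P\Theta^*$ and $\|(\Theta-I)x\|^2\le4\ip{(E+F)x}{x}$.

\emph{Step 1: sparse vectors.} For $x\in\Sigma$, the functions $\|Ex\|$ and $\|Fx\|$ have Lipschitz constants at most $\|Px\|\le\sqrt{2p}$ and $1$. By \eqref{conc}, each of $\|Ex\|^2$ and $\|Fx\|^2$ is within $C(\sqrt{mv}+v)/M$ of its mean, except with probability $e^{-v}$. Use $v=u$ and $v=u'$ on the two test sets. Each of the matrices $H=E-\frac mNP$ and $H=F-\frac mnR$ then satisfies
\begin{equation}\label{EF}
\|H\|_\Sigma\le C_Lp\epsilon,\qquad\|H\|_{\Sigma'}\le C_Lp\rho
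\end{equation}
with probability at least $0.98$. These bounds give $\|E\|_\Sigma,\|F\|_\Sigma\le C_Lp\epsilon$, and so \eqref{s2}. They also give \eqref{s1}, because
\[
\tfrac mnR-\tfrac mNP=\bigl(\tfrac mn+\tfrac mN\bigr)(pI-P)
\]
has $\Sigma$-norm at most $C_Lp\epsilon^2$. From now on we fix an $E$ for which \eqref{EF} holds, so that only $F$ is random.

\emph{Step 2: one commutator.} For $Y\in\cB$ put $f_Y(F)=\|(R-F)YP_0\|_2$. Since $R-F\le P_0^\perp$,
\[
\|[Y,P_0]\|_2^2=2\|P_0^\perp YP_0\|_2^2\ge2f_Y^2.
\]
Choose $a\in\mathbb R$ so that $\tilde Y=Y-aI$ has $\tr(R\tilde Y)=0$. Then
\[
f_Y^2=\|(R-F)\tilde Y(P-E)\|_2^2+\|(R-F)\tilde YF\|_2^2.
\]
The first term has mean $(1-m/n)\|R\tilde Y(P-E)\|_2^2$. The second has mean $m(n-m)\EE|\ip{\tilde Ye}{e'}|^2$, where $e,e'$ is a random orthonormal pair in the range of $R$. The fourth moments of the sphere give
\[
\EE|\ip{\tilde Ye}{e'}|^2=\frac{\EE\bigl(\|R\tilde Ye\|^2-\ip{\tilde Ye}{e}^2\bigr)}{n-1}=\frac{\|R\tilde YR\|_2^2}{(n-1)(n+\beta)},
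\]
with $\beta=2$ in the real case and $\beta=1$ in the complex case. Therefore
\[
\EE f_Y^2\ge\frac m{4n}\|R\tilde Y(I-E)\|_2^2\ge\frac m{4n}\tr\bigl((R-E)\tilde Y^2\bigr)\ge\frac m{16M}\|\tilde Y\|_2^2,
\]
where we used $\cD(R-E)\ge\frac14I$. If $\rank Y\le M/2$, then $\|\tilde Y\|_2^2\ge\|Y\|_2^2-(\tr Y)^2/M\ge\frac12\|Y\|_2^2$. For such $Y$ we conclude that
\[
\EE f_Y^2\ge\sigma^2\|Y\|_2^2,\qquad\text{where }\sigma^2=\frac m{32M}\ge\frac{Lp\epsilon}{32}.
\]

\emph{Step 3: positive contractions.} For $1\le k\le M/2$, let $\mathcal Y_k$ be the set of $Y\in\cB$ with $0\le Y\le I$ and rank at most $k$. Each is of the form $AA^*$, where $\|A\|\le1$ and each of the $k$ columns of $A$ lies in the unit ball of some $\ell_2(I_j)$. Cover these balls by balls of radius $\epsilon$, classify the matrices $A$ by the balls containing their columns, and take one from each nonempty class. This gives a $4\epsilon\sqrt k$-net of $\mathcal Y_k$ for $\|\cdot\|_2$. By \eqref{entropy} its size is at most $(K(3/\epsilon)^{2s})^k\le100^{-k}e^{ku'}$.

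For $Y\in\mathcal Y_k$ the function $f_Y$ is $2$-Lipschitz in $F$. Apply \eqref{conc} with $v=ku'$. With probability at least $1-\sum_k100^{-k}$, for every $k$ and every point $Y$ of the $k$-th net,
\begin{equation}\label{net}
f_Y\ge\sigma\|Y\|_2-C\epsilon\sqrt{kp\log(1/\epsilon)}.
\end{equation}
Fix an $F$ satisfying this and \eqref{EF}. Then $\cD(P_0)\le2pI$, so $Y\mapsto f_Y-\sigma\|Y\|_2$ is $2\sqrt p$-Lipschitz on $\cB$. Hence \eqref{net} holds on all of $\mathcal Y_k$ with a larger $C$. Its last term is at most $\sigma\sqrt k/8$ for small $\epsilon$. Squaring and rescaling, we obtain
\begin{equation}\label{weak}
\|[Y,P_0]\|_2^2\ge\sigma^2\Bigl(\|Y\|_2^2-\frac{h^2}{32}\rank Y\Bigr)
\end{equation}
whenever $Y\in\cB$, $0\le Y\le hI$ and $\rank Y\le M/2$.

\emph{Step 4: truncation.} We finish with the dyadic truncation familiar from Sobolev inequalities \cite{BCLS}. Let $X\in\cB_0$. Subtracting a median eigenvalue from $X$ leaves the commutator unchanged and does not decrease $\|X\|_2$. So it suffices to prove \eqref{gap} for $X\in\cB$ whose positive and negative parts have rank at most $M/2$.

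For $l\in\mathbb Z$ let $g_l(t)=\min\{(t-2^l)_+,2^l\}$. The functions $g_l(t)$ and $-g_l(-t)$ are nondecreasing, and together they add up to $t$. In an eigenbasis of $X$ with eigenvalues $x_a$ we have $\|[g(X),P_0]\|_2^2=\sum_{a,b}(g(x_a)-g(x_b))^2|(P_0)_{ab}|^2$. It follows that
\[
\|[X,P_0]\|_2^2\ge\sum_{l,\pm}\|[g_l(\pm X),P_0]\|_2^2.
\]
For $t>0$ we have $\sum_lg_l(t)^2\ge t^2/16$ and $\sum_{2^l<t}4^l\le4t^2/3$. Applying \eqref{weak} with $h=2^l$ to each term gives $\|[X,P_0]\|_2^2\ge(\frac1{16}-\frac1{24})\sigma^2\|X\|_2^2$, which proves \eqref{gap}.
\end{proof}

Let $\cO$ be the relatively open set of rank $N$ orthogonal projections $Q$ with
\[
\|Q-pI\|_\Sigma<p\sqrt\epsilon\quad\text{and}\quad\|[Y,Q]\|_2^2>2p\epsilon\|Y\|_2^2\quad(0\ne Y\in\cB_0).
\]
We regard the $M\times M$ matrices as a real Hilbert space with inner product $\operatorname{Re}\tr(A^*A')$. Let $Z$ have independent standard real or complex Gaussian entries, with $\EE|Z_{ab}|^2=1$. The second lemma provides the infinitesimal step of the diffusion.

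\begin{lemma}\label{step}
Fix $B\in\cB_0$ with $\|B\|\le p/16$. For $Q\in\cO$ there are $X\in\cB_0$ with $\|X\|\le1/4$ and a real-linear map $\Gamma_Q$, both smooth in $Q$, such that $\xi=\Gamma_Q(Z)$ has the following properties:
\begin{enumerate}
\item $\xi=Q^\perp\xi Q$ and $\cD(\xi+\xi^*)=0$.
\item For all vectors $y,z$,
\[
\EE|\ip{\xi y}{z}|^2\le\frac4M\|Qy\|^2\|z\|^2,\qquad\EE\xi^*\xi\le4Q,\qquad\EE\xi\xi^*\le4pI.
\]
\item The matrix
\begin{equation}\label{drift}
b=\EE(\xi\xi^*-\xi^*\xi)+p(Q^\perp XQ+QXQ^\perp)
\end{equation}
satisfies $\cD(b)=B$ and $\|b-B\|_\Sigma\le Cp\sqrt\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $q=1-p$. For now let $X\in\cB_0$ be arbitrary with $\|X\|\le1/4$. The operator $\Lambda_X(A)=A+XA-(p/q)AX$ on matrices is self-adjoint with spectrum in $[\frac12,\frac32]$. Define
\[
\eta=M^{-1/2}Q^\perp\Lambda_X^{1/2}(Z)\,Q,\qquad\xi=\eta-\nu,
\]
where $\nu$ is the orthogonal projection of $\eta$ onto $\mathcal N=\{Q^\perp YQ:Y\in\cB_0\}$.

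Since $\xi=Q^\perp\xi Q$ is orthogonal to $\mathcal N$ and has trace zero, it is orthogonal to $\cB$. This proves (1). Each of $\eta,\nu,\xi$ has covariance at most $2/M$ times the identity. This gives the first inequality of (2), and the other two follow by summing over an orthonormal basis. The same inequalities hold for $\eta$.

In an eigenbasis of $X$, the entries of $\Lambda_X^{1/2}(Z)$ are independent with variances $1+x_a-(p/q)x_b$. With $\kappa=\tr(XQ)/(qM)\in[-\frac14,\frac14]$ and $\tr X=0$, we find
\[
\EE\eta\eta^*=p(1-\kappa)Q^\perp+pQ^\perp XQ^\perp,\qquad\EE\eta^*\eta=q(1-\kappa)Q-pQXQ.
\]
Hence
\begin{equation}\label{ideal}
\EE(\eta\eta^*-\eta^*\eta)+p(Q^\perp XQ+QXQ^\perp)=pX+(1-\kappa)(pI-Q).
\end{equation}

Next we show that removing $\nu$ changes this very little. Choose an orthonormal basis $\{Y_a\}$ of $\cB_0$ for which the matrices $Q^\perp Y_aQ$ are pairwise orthogonal. They span $\mathcal N$, and their squared norms exceed $p\epsilon$ because $Q\in\cO$. For $A\ge0$ with diagonal blocks $A_{jj}$ we have
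\[
\sum_aY_aAY_a\le\bigl(\max_j\tr A_{jj}\bigr)I.
\]
Indeed, the corresponding sum over an orthonormal basis of $\cB$ is at least as large and does not depend on the basis. In the standard basis one sees that it is block diagonal, with blocks $(\tr A_{jj})I$ in the complex case and $\frac12((\tr A_{jj})I+A_{jj})$ in the real case. Taking $A=I$ and $A=Q$, we get for $x\in\Sigma$
\begin{align*}
\EE\|\nu x\|^2&\le\frac2{Mp\epsilon}\sum_a\|Y_aQx\|^2\le\frac{4ps}{\epsilon N},\\
\EE\|\nu^*x\|^2&\le\frac2{Mp\epsilon}\sum_a\|QY_aQ^\perp x\|^2\le\frac{4ps}{\epsilon N}.
\end{align*}
Both are at most $Cp\epsilon$ by Lemma \ref{size}, while $\EE\|\eta x\|^2$ and $\EE\|\eta^*x\|^2$ are at most $8p$. So the Cauchy--Schwarz inequality and \eqref{ideal} show that \eqref{drift} has the form
\[
b=pX+\cE(X),\qquad\|\cE(X)\|_\Sigma\le Cp\sqrt\epsilon.
\]

It remains to choose $X$. The covariance of $\xi$ is affine in $X$, so $\cE$ is affine. Also $\tr\cE(X)=\tr b=0$. Thus
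\[
X\longmapsto p^{-1}\bigl(B-\cD(\cE(X))\bigr)
\]
is an affine map of $\cB_0$ which stays within $C\sqrt\epsilon$ of $B/p$ on the ball $\|X\|\le1/4$. Its linear part therefore has norm at most $C\sqrt\epsilon$, and it has a unique fixed point, with $\|X\|\le1/8$. For this $X$ we have $b-B=\cE(X)-\cD(\cE(X))$, which proves (3).

Finally, $\mathcal N$ is the range of an injective linear map which is smooth in $Q$. So $X$ solves an invertible linear system with smooth coefficients. Hence $X$ is smooth in $Q$, and so is $\Gamma_Q$.
\end{proof}

The third lemma runs the diffusion. We use It\^o's formula, local existence for stochastic differential equations with smooth coefficients, and the following inequality \cite{RY}. A continuous real martingale which starts at zero and has quadratic variation at most $w$ stays in $[-\sqrt{2wv},\sqrt{2wv}]$ except with probability $2e^{-v}$.

\begin{lemma}\label{flow}
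Under \eqref{standing} there is a unitary $U$ such that $P'=UPU^*$ satisfies
\[
\cD(P')=pI,\qquad\|P'-pI\|_\Sigma\le Cp\epsilon,\qquad\|(U-I)x\|^2\le Cp\epsilon\quad(x\in\Sigma),
\]
and every off-diagonal block of $P'-P$ has norm at most $Cp\rho$.
\end{lemma}

\begin{proof}
Take $P_0$ and $\Theta$ from Lemma \ref{smooth}, for a large absolute constant $L$ to be fixed below. Until then, constants other than $C_L$ do not depend on $L$. For small $\epsilon$ we have $P_0\in\cO$ and $\|\cD(P_0)-pI\|\le p\epsilon+C_Lp\rho\le2p\epsilon$. So Lemma \ref{step} applies with
\[
T=32\epsilon,\qquad B=\frac{pI-\cD(P_0)}T.
\]
For $Q\in\cO$ put $S=\EE(\xi\xi^*+\xi^*\xi)$ and $A=p(Q^\perp XQ-QXQ^\perp)$.

Let $Z_t$ be a matrix Brownian motion with $Z_1$ distributed as $Z$, and consider
\[
dU_t=\bigl(d\xi_t-d\xi_t^*+(A-\tfrac12S)\,dt\bigr)U_t,\qquad U_0=I.
\]
Here $Q_t=U_tP_0U_t^*$, $d\xi_t=\Gamma_{Q_t}(dZ_t)$, and $A,S$ are evaluated at $Q_t$. To define $\Gamma$, $A$ and $S$ off the unitary group, replace $U_t$ in $Q_t$ by its polar factor. We have $A^*=-A$, and Lemma \ref{step}(1) gives
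\[
(d\xi_t-d\xi_t^*)^*(d\xi_t-d\xi_t^*)=S\,dt.
\]
Hence $d(U_t^*U_t)=0$ and $U_t$ stays unitary. Let $\tau$ be the smaller of $T$ and the exit time of $Q_t$ from $\cO$. The coefficients are smooth and bounded before this time, so the solution exists and is continuous on $[0,\tau]$.

By It\^o's formula the drift of $Q_t$ is
\[
[A,Q_t]-\tfrac12(SQ_t+Q_tS)+\EE\xi\xi^*=[A,Q_t]-\EE\xi^*\xi+\EE\xi\xi^*=b.
\]
Thus $dQ_t=d\xi_t+d\xi_t^*+b\,dt$. By Lemma \ref{step}, the block diagonal moves deterministically:
\begin{equation}\label{diag}
\cD(Q_t)=\cD(P_0)+tB.
\end{equation}

To show that $\tau=T$ with positive probability, we follow three self-adjoint processes which start at zero:
\begin{align*}
H^{(1)}_t&=Q_t-P_0,\\
H^{(2)}_t&=(Q_t-P_0)^2=H^{(1)}_t-P_0H^{(1)}_t-H^{(1)}_tP_0,\\
H^{(3)}_t&=(U_t-I)^*(U_t-I)=2I-U_t-U_t^*.
\end{align*}
Fix $x\in\Sigma$, and let $y,z\in\{x,P_0x,U_tx\}$. These vectors have norm at most one, and $\|Q_ty\|^2,\|Q_tz\|^2\le2p$. For $U_tx$ this holds because $Q_tU_t=U_tP_0$. By Lemma \ref{step}(2),
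\[
\EE|\ip{\xi y}{z}|^2\le8p/M,\qquad|\ip{by}{z}|+|\ip{Sy}{z}|+|\ip{Ay}{z}|\le Cp.
\]
So each $\ip{H^{(i)}_tx}{x}$ has drift at most $Cp$ in modulus, and its martingale part has quadratic variation at most $w=CTp^2/N$ on $[0,\tau]$. Note that $\sqrt{wu}\le Cp\epsilon$ and $\sqrt{wu'}\le Cp\rho$. Moreover, $\ip{(H^{(1)}_t-tB)x}{x}$ has drift at most $Cp\sqrt\epsilon$ in modulus by Lemma \ref{step}(3).

Apply the martingale inequality on the two test sets. With probability at least $0.92$,
\begin{equation}\label{good}
\|H^{(i)}_\tau\|_\Sigma\le C_1p\epsilon\quad(i=1,2,3),\qquad\|H^{(1)}_\tau-\tau B\|_{\Sigma'}\le C_1p\rho,
\end{equation}
where $C_1$ does not depend on $L$. Now fix $L\ge1$ with $\sqrt{c_0L}\ge2\sqrt{C_1}+2$, and take an outcome satisfying \eqref{good}. For $Y\in\cB_0$,
\[
\|(Q_\tau-P_0)Y\|_2^2=\tr\bigl(\cD(H^{(2)}_\tau)Y^2\bigr)\le C_1p\epsilon\|Y\|_2^2.
\]
Together with \eqref{gap} this gives $\|[Y,Q_\tau]\|_2\ge2\sqrt{p\epsilon}\,\|Y\|_2$. Also $\|Q_\tau-pI\|_\Sigma\le Cp\epsilon<p\sqrt\epsilon$. Hence $Q_\tau$ lies in the open set $\cO$, which forces $\tau=T$.

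Let $U=U_T\Theta$, so that $P'=Q_T$. Then $\cD(P')=pI$ by \eqref{diag}. The remaining claims follow from \eqref{s1}, \eqref{s2} and \eqref{good}, since $B$ is block diagonal and $\|(U-I)x\|\le\|(\Theta-I)x\|+\|(U_T-I)x\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $p=N/M$ and $P=p\Phi^*\Phi$. If $p\le1/2$, apply Lemma \ref{flow} to $P$. If $p>1/2$, then
\[
\|P^\perp-(1-p)I\|_{(s)}=\|P-pI\|_{(s)}\le p\epsilon=(1-p)\epsilon_*,
\]
and we apply the lemma to $P^\perp$, with $1-p$ and $\epsilon_*$ in place of $p$ and $\epsilon$. In both cases we get a unitary $U$ for which $P'=UPU^*$ satisfies the three displayed conclusions of the lemma, and the off-diagonal blocks of $P'-P$ have norm at most $Cp\epsilon\sqrt{\epsilon_*\log(1/\epsilon_*)}$.

Set $\Psi=\Phi U^*$. Then $\Psi\Psi^*=p^{-1}I$ and $\Psi^*\Psi=P'/p$, which gives (1), (2) and (3). Since $U-I$ is normal,
\[
\|(\Psi-\Phi)x\|\le p^{-1/2}\|(U^*-I)x\|=p^{-1/2}\|(U-I)x\|,
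\]
and (4) follows.
\end{proof}

A uniformly random projection of rank $N$ yields an $M/N$-tight frame having the RIP with constant $\epsilon$ once $N\ge C\epsilon^{-2}s\log(eM/s)$. This well-known fact follows from \eqref{conc} and a net argument as above. So in this range, for $M\ge2N$, there are tight RIP frames composed of orthonormal sequences of any prescribed lengths up to $s$ which add up to $M$. This answers the second question of \cite[Problem 6.1]{BCC}, with tightness in addition.

\section{Nearly Equi-Isoclinic Tight Fusion Frames}

We now look at the angles between the subspaces of Theorem \ref{main}, and then at the sharpness of the estimates. The following terms are taken from \cite{BCC}.

\begin{definition}
A fusion frame is $\mu$-nearly orthogonal if the cosines of all principal angles between distinct subspaces are less than $\mu$. If its subspaces have equal dimension, it is $\mu$-nearly equi-isoclinic if the squares of these cosines are all within $\mu^2$ of a single number $\lambda\ge0$.
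\end{definition}

\begin{corollary}\label{angles}
In Theorem \ref{main}, suppose that $|I_j|\le s/2$ for all $j$, and put $\gamma=\sqrt{\epsilon_*\log(1/\epsilon_*)}$. Then the tight fusion frame $\{V_j,1\}_{j=1}^K$ is $\mu$-nearly orthogonal with $\mu=(1+C\gamma)\epsilon$. If the blocks have equal size, it is $\mu/\sqrt2$-nearly equi-isoclinic. Moreover, the ordered cosines of the principal angles between $V_j$ and $V_k$ differ from those between $W_j$ and $W_k$ by at most $C\gamma\epsilon$.
\end{corollary}

\begin{proof}
The cosines for $V_j,V_k$ are the singular values of $\Psi_j^*\Psi_k$. For $j\ne k$ we have $\|\Phi_j^*\Phi_k\|\le\|G-I\|_{(s)}\le\epsilon$, so the first claim follows from Theorem \ref{main}(3). For the second take $\lambda=\mu^2/2$. The cosines for $W_j,W_k$ are the singular values of $(\Phi_j^*\Phi_j)^{-1/2}\Phi_j^*\Phi_k(\Phi_k^*\Phi_k)^{-1/2}$. This matrix is within $C\epsilon^2$ of $\Phi_j^*\Phi_k$, which gives the last claim.
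\end{proof}

The leading constant $1$ in $\mu$ is optimal. An equiangular tight frame of $2N$ vectors, which the Paley conference matrices provide for arbitrarily large $N$, has inner products of modulus $\alpha=(2N-1)^{-1/2}$. It has the RIP for $s=2$ with $\epsilon=\alpha/(1-\alpha)$. By the Welch bound \cite{W}, any $2N$ unit vectors in $\cH_N$ include two whose inner product has modulus at least $\alpha=\epsilon/(1+\epsilon)$. This also shows that the order $\epsilon$ in Theorem \ref{main}(2) is optimal.

One cannot replace $\epsilon_*$ by $\epsilon$ in the hypothesis. The regular simplex has $M=N+1$ and RIP constant $1/(N-1)$ for $s=2$. But a unit norm tight frame of $N+1$ vectors has Gram matrix $\frac MN(I-vv^*)$ with all $|v_i|^2=1/M$, so it contains no orthogonal pair.

Finally, the subspaces do have to move by the amount in Theorem \ref{main}(4), even if we allow weights and give up the RIP.

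\begin{proposition}
For every $s\ge2$ and $0<\epsilon<1$ there is a unit norm tight frame with $M\ge2N$, having the RIP with constant $\epsilon$ for sets of size $s$, and a partition into pairs such that every tight fusion frame $\{V_j,v_j\}_{j=1}^K$ of planes satisfies
\[
\max_j\|P_{V_j}-P_{W_j}\|\ge\sqrt{\epsilon/8}.
\]
\end{proposition}

\begin{proof}
Choose a rational $\delta\in[\epsilon/8,\epsilon/4]$ and a large $N$ for which $N_\pm=(1\pm\delta)N/2$ are integers. Let $K\in[N,2N]$ be a power of two. Select $N_\pm$ random rows of a Hadamard matrix of order $K$ and normalize the columns. By Hoeffding's inequality we obtain unit norm tight frames $\{x_j\}_{j=1}^K$ for $\cH_{N_+}$ and $\{y_j\}_{j=1}^K$ for $\cH_{N_-}$ in which distinct vectors have inner products $O(\sqrt{(\log N)/N})$. The pairs
\[
\varphi_j^\pm=\sqrt{\tfrac{1+\delta}2}\,x_j\oplus\Bigl(\pm\sqrt{\tfrac{1-\delta}2}\,y_j\Bigr)
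\]
form a unit norm tight frame for $\cH_N$. We have $\ip{\varphi_j^+}{\varphi_j^-}=\delta$, so $\|G-I\|_{(s)}\le\epsilon/2$ for large $N$.

Let $\Pi$ be the projection onto $\cH_{N_-}$. If $\{V_j,v_j\}$ is tight, then taking traces gives
\[
\sum_jv_j^2\tr(\Pi P_{V_j})=\frac{2N_-}N\sum_jv_j^2=(1-\delta)\sum_jv_j^2.
\]
So $\|P_{V_j}y_j\|^2\le\tr(\Pi P_{V_j})\le1-\delta$ for some $j$. The unit vector $y_j\in W_j$ is then at distance at least $\sqrt\delta$ from $V_j$.
\end{proof}

\section{Orthonormal Subsets without Tightness}

Theorem 6.3 of \cite{BCC} does not assume tightness. It replaces $K_1$ of the blocks $\Phi_j$ by $\Phi_j(\Phi_j^*\Phi_j)^{-1/2}$, and its error term has order $\epsilon\sqrt{K_1}$. We first determine the true worst case for this procedure.

\begin{proposition}
Let $\Phi$ have the RIP with constant $\epsilon$ for sets of size $s\ge2$, and let $|I_j|\le s$. Form $\Psi$ by orthonormalizing $K_1$ blocks as above, and put $k=\min\{K_1,s\}$. Then
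\[
\|\Psi^*\Psi-I\|_{(s)}\le21\epsilon+20\epsilon^3k.
\]
For all $\epsilon$, $s$ and $K_1$ there is an example in which the left side is at least $\epsilon^3(k-1)/256$.
\end{proposition}

\begin{proof}
We have $\Psi=\Phi D$, where $D$ is block diagonal and $\|D-I\|,\|D^2-I\|\le\epsilon$. If $x$ is an $s$-sparse unit vector, then $(D-I)x$ is supported in at most $k$ blocks, and the norms of its pieces add up to at most $\epsilon\sqrt k$. By Lemma \ref{growth},
\[
\bigl|\|\Psi x\|^2-1\bigr|\le\epsilon+|\ip{(G-I)Dx}{Dx}|\le\epsilon+10\epsilon(1+\epsilon\sqrt k)^2.
\]

For the example let $\delta=\epsilon/4$, let $e=(1,0,\ldots,0)$ and $w=(0,1,\ldots,1)/\sqrt{s-1}$ in $\ell_2(s)$, and let $J$ be the $K_1\times K_1$ matrix of ones. The matrix
\[
G=I+\delta I\otimes(ew^*+we^*)+\delta(J-I)\otimes ww^*
\]
is at least $(1-2\delta)I$, so it is a Gram matrix. Its last term has zero diagonal and entries at most $\delta/(s-1)$. Hence $\|G-I\|_{(s)}\le2\delta=\epsilon/2$. After orthonormalization, the first vectors of any two blocks have inner product
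\[
\frac\delta4\bigl((1-\delta)^{-1/2}-(1+\delta)^{-1/2}\bigr)^2\ge\frac{\delta^3}4.
\]
Taking equal coefficients on $k$ of these vectors gives the lower bound.
\end{proof}

If the spans are allowed to move, the dependence on the number of blocks disappears for all $M$ and $N$.

\begin{theorem}
Let $\{\varphi_i\}_{i=1}^M$ be any family in $\cH_N$ having the RIP with sufficiently small constant $\epsilon$ for sets of size $s\ge2$, and let $|I_j|\le s$. There is a family $\{\psi_i\}_{i=1}^M$ in $\cH_N$ all of whose blocks are orthonormal and which satisfies {\rm(2)} and {\rm(4)} of Theorem \ref{main}.
\end{theorem}

\begin{proof}
Suppose first that $M<s/\epsilon^2$, and let $\Psi=\Phi D$ with $D=\cD(G)^{-1/2}$. For an $s$-sparse unit vector $x$, the vector $z=(D-I)x$ has norm at most $\epsilon$. It splits into at most $2/\epsilon^2$ disjoint $s$-sparse pieces, whose norms add up to at most $\sqrt2$. Lemma \ref{growth} gives $\|\Phi z\|^2\le C\epsilon$ and $|\|\Phi(x+z)\|^2-1|\le C\epsilon$, as required.

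Otherwise $s\log(eM/s)\le C\epsilon N$ by Lemma \ref{size}, and in particular $s\le N/2$. Choose independent, uniformly distributed isometries $O_j:\ell_2(I_j)\to W_j^\perp$, and put
\[
\Delta_j=O_j\bigl((1+\epsilon)I-\Phi_j^*\Phi_j\bigr)^{1/2},\qquad\Psi=(1+\epsilon)^{-1/2}(\Phi+\Delta).
\]
Then $\Psi_j^*\Psi_j=I$. A uniformly distributed unit vector $\omega$ in a subspace of dimension at least $N/2$ satisfies $\EE\exp(\operatorname{Re}\ip\omega y)\le\exp(\|y\|^2/N)$. By independence,
\[
\EE\exp(\operatorname{Re}\ip{\Delta x}{y})\le\exp\bigl(2\epsilon\|x\|^2\|y\|^2/N\bigr).
\]
Take $1/4$-nets of the coordinate spheres of $s$-sparse vectors, with $e^{C\epsilon N}$ points in total, and a $1/4$-net of the sphere of $\cH_N$, with $e^{CN}$ points. A union bound shows that with positive probability
\[
\|\Phi^*\Delta+\Delta^*\Phi\|_{(s)}\le C\epsilon\quad\text{and}\quad\|\Delta x\|\le C\sqrt\epsilon\,\|x\|\ \text{ for all $s$-sparse }x.
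\]
Both conclusions follow by expanding $\Psi^*\Psi$ and $\Psi-\Phi$.
\end{proof}

\end{document}
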